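\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}

\begin{document}

\title[Impulse control with Parisian ruin via concavity]{A short solution of the dividend problem with transaction costs and Parisian ruin for log-convex L\'evy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of a theorem of Renaud: in a spectrally negative L\'evy model with exponential Parisian ruin and fixed transaction costs, an $(a,b)$-strategy is optimal if the tail of the L\'evy measure is log-convex. The discount rate is either positive, or zero with the process drifting to $-\infty$; in the remaining case, we show that no $(a,b)$-strategy is optimal. The proof writes the value function as a concave function of a scale function and uses no stochastic calculus.
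\end{abstract}

\maketitle

\section{Introduction}

When every dividend payment carries a fixed cost, a firm should let its cash accumulate and pay in lump sums. The simplest rule of this kind is an $(a,b)$-strategy, which brings the cash down to $a$ whenever it exceeds $b$. With classical ruin, such strategies were studied in \cite{JS} for Brownian motion and in \cite{L09} for spectrally negative L\'evy processes.

Under Parisian ruin, the firm survives below zero until an exponential clock rings. For this model, Renaud \cite[Theorem~4.1]{R23} showed that an $(a,b)$-strategy is optimal when the L\'evy measure has a log-convex tail, and Mata \cite{M25} then treated level-dependent bankruptcy rates. Both proofs have the following ingredients: a verification lemma based on an It\^o-type formula, with the smoothness it requires; an inequality for the generator above the level $b$, as in \cite{L08}; a minimization in two variables with a separate uniqueness argument, as in \cite{L09}; and the log-convexity of the derivative of a scale function, derived from \cite[Theorem~1.2]{LR} (see \cite{R19}).

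In this note we prove Renaud's theorem without using any of these results. The main observation is that the candidate value function is a nonnegative \emph{concave function of the Parisian scale function}. A tangent line then does the work of It\^o's formula, of the generator inequality and of all second derivatives. The levels $a$ and $b$ come from one scalar equation, which also gives their uniqueness and the inequality needed at payment times. Log-convexity is proved directly from a short induction on sequences. From fluctuation theory we take only the definition of the scale function and two first-passage identities, valid for every spectrally negative L\'evy process. We assume that the discount rate is positive or that the process drifts to $-\infty$. Otherwise the optimal pair of the theorem does not exist (Remark~\ref{R:zero}).

The tools have precedents. For one-dimensional diffusions, the link between concavity and excessive functions goes back to Dynkin; it is used for optimal stopping in \cite{DK} and for impulse control in \cite{E}. Verification through excessive functions is developed in \cite{C}. Our tangent lines are a global form of the comparison between barrier strategies in the proof of \cite[Theorem~2]{L08}. Area conditions like~\eqref{E:area} are familiar from Brownian impulse control \cite{HST}. The induction is due to de~Bruijn and Erd\H{o}s \cite{dBE}, and passing from log-convex sequences to functions through a lattice is a known device; see, e.g., \cite{H}. Our contribution is the short proof obtained by bringing these ideas to the present problem.

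\section{Problem formulation and verification lemma}

Let $X$ be a spectrally negative L\'evy process with respect to a filtration $(\F_t)_{t\ge0}$, and not the negative of a subordinator. Its law when $X_0=x$ is $\p_x$, and its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_0^\infty\left(\me^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\dd z).
\]
We may assume the usual conditions, since augmenting the filtration only adds strategies. Fix a cost $\beta>0$, a Parisian rate $p>0$ and a discount rate $q\ge0$.

A strategy $\pi$ is a nondecreasing, left-continuous, adapted process of the form $L^\pi_t=\sum_{0\le s<t}\Delta L^\pi_s$, where $\Delta L^\pi_s=L^\pi_{s+}-L^\pi_s$. The cash process is $U^\pi=X-L^\pi$. Each excursion of $U^\pi$ below zero receives an exponential clock of rate $p$, the clocks being independent of each other and of $\F_\infty$. Ruin occurs at the first time $\sigma_p^\pi$ at which an excursion outlasts its clock. The strategy is admissible if every payment made before ruin satisfies $\Delta L^\pi_t\le U^\pi_t$. We set
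\[
v_\pi(x)=\e_x\Big[\sum_{0\le t<\sigma_p^\pi}\me^{-qt}\big(\Delta L^\pi_t-\beta\ind_{\{\Delta L^\pi_t>0\}}\big)\Big],
\qquad v_*(x)=\sup_{\pi\text{ admissible}}v_\pi(x),
\]
and call $\pi$ optimal if $v_\pi=v_*$ on $\reals$.

Given $\F_\infty$, an excursion of length $\ell$ is survived with probability $\me^{-p\ell}$. Multiplying over the excursions up to time $t$, we get
\begin{equation}\label{E:discount}
v_\pi(x)=\e_x\Big[\sum_{t\ge0}D^\pi_t\big(\Delta L^\pi_t-\beta\ind_{\{\Delta L^\pi_t>0\}}\big)\Big],
\qquad D^\pi_t=\exp\Big(-qt-p\int_0^t\ind_{\{U^\pi_s<0\}}\dd s\Big).
\end{equation}
As survival up to any time has positive conditional probability, an admissible strategy almost surely satisfies $\Delta L_t^\pi\le U^\pi_t$ at \emph{all} its payment times. We write $D$ for $D^\pi$ when $L^\pi\equiv0$. Discounted quantities evaluated at an infinite time are zero.

Let $\Phi(r)=\sup\{\theta\ge0:\psi(\theta)=r\}$ and $\varphi=\Phi(p+q)>\Phi(q)$. Recall that $\Phi(q)>0$ if and only if $q>0$ or $X$ drifts to $-\infty$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and satisfies $\int_0^\infty\me^{-\theta y}W(y)\dd y=1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$; see \cite[Chapter~8]{K}. The Parisian scale function, denoted by $Z_{p,q}$ in \cite{R23}, is
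\[
Z(x)=p\int_0^\infty\me^{-\varphi y}W(x+y)\dd y=p\,\me^{\varphi x}\int_x^\infty\me^{-\varphi y}W(y)\dd y,\qquad x\in\reals .
\]
It is continuous and equals $\me^{\varphi x}$ for $x\le0$. For $x>0$, it has the continuous derivative
\begin{equation}\label{E:derivative}
Z'(x)=\varphi Z(x)-pW(x)=p\,\me^{\varphi x}\int_{(x,\infty)}\me^{-\varphi y}W(\dd y)>0 .
\end{equation}
Let $\tau_b^+=\inf\{t>0:X_t>b\}$. For $b\ge0$ and $x\le b$, we have
\begin{equation}\label{E:passage}
\e_x\big[\me^{-q\tau_b^+}\big]=\me^{-\Phi(q)(b-x)},\qquad \e_x\big[D_{\tau_b^+}\big]=\frac{Z(x)}{Z(b)};
\end{equation}
see \cite[Theorem~3.12]{K} and \cite[Corollary~2(ii)]{LRZ}, respectively. Comparing the two identities at $x=0$ gives
\begin{equation}\label{E:growth}
Z(b)\ge\me^{\Phi(q)b},\qquad b\ge0 .
\end{equation}

Our verification lemma requires no smoothness and no assumption on $\nu$.

\begin{lemma}\label{L:verification}
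Let $w=G\circ Z$, where $G\colon(0,\infty)\to[0,\infty)$ is concave. If
\begin{equation}\label{E:payment}
w(y)-w(x)\ge y-x-\beta\qquad\text{for all }y\ge x\ge0,
\end{equation}
then $v_\pi\le w$ for every admissible $\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: no payments.} Allow $X_0$ to be any $\F_0$-measurable random variable, and let $T$ be a stopping time. By~\eqref{E:passage} and the strong Markov property at $T$, we have on $\{X_0<b\}$, for $b>0$,
\[
\e\big[D_TZ(X_T)\ind_{\{T<\tau_b^+\}}\,\big|\,\F_0\big]
=Z(b)\,\e\big[D_{\tau_b^+}\ind_{\{T<\tau_b^+\}}\,\big|\,\F_0\big]\le Z(X_0).
\]
Letting $b\to\infty$ gives $\e[D_TZ(X_T)\,|\,\F_0]\le Z(X_0)$. Let $z\mapsto A+Bz$ be the right tangent to $G$ at $Z(X_0)$. It lies above $G\ge0$ on $(0,\infty)$, so $A,B\ge0$. Since $D_T\le1$,
\begin{equation}\label{E:excessive}
\e\big[D_Tw(X_T)\,\big|\,\F_0\big]\le A+BZ(X_0)=w(X_0).
\end{equation}

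\emph{Step 2: all payments exceed $\beta$.} Such a strategy makes finitely many payments in bounded time. Let $T_0=0$, let $T_1<T_2<\cdots$ be the strictly positive payment times (infinite once there are none left), and put $R_n=(\Delta L^\pi_{T_n}-\beta)^+$. By admissibility and~\eqref{E:payment},
\[
w(U^\pi_{T_n})\ge R_n+w(U^\pi_{T_n+}),
\]
trivially so if $n=0$ and nothing is paid at time $0$. On $(T_n,T_{n+1}]$, the cash process is a copy of $X$ started from $U^\pi_{T_n+}$. Applying~\eqref{E:excessive} to this copy, with the filtration $(\F_{T_n+t})_{t\ge0}$ and $T=T_{n+1}-T_n$, we obtain
\[
\e_x\big[D^\pi_{T_n}w(U^\pi_{T_n})\big]\ge\e_x\big[D^\pi_{T_n}R_n\big]+\e_x\big[D^\pi_{T_{n+1}}w(U^\pi_{T_{n+1}})\big].
\]
Iterating and using $w\ge0$ yields $w(x)\ge\sum_{n\ge0}\e_x[D^\pi_{T_n}R_n]=v_\pi(x)$.

\emph{Step 3: any admissible $\pi$.} Let $\tilde\pi$ be obtained by deleting the payments of size at most $\beta$. Then $U^{\tilde\pi}\ge U^\pi$, so $\tilde\pi$ is admissible and $D^{\tilde\pi}\ge D^\pi$. By~\eqref{E:discount} and Step~2,
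\[
\e_x\Big[\sum_{t\ge0}D^\pi_t(\Delta L^\pi_t-\beta)^+\Big]\le v_{\tilde\pi}(x)\le w(x).
\]
Hence $v_\pi(x)$ is well defined in $[-\infty,\infty)$ and is at most $w(x)$.
\end{proof}

\section{The $(a,b)$-strategies}

For $0\le a<b$, the $(a,b)$-strategy brings the cash down to $a$ at each passage above $b$, and at time $0$ if $X_0>b$. It is admissible, and we write $v_{a,b}$ for its performance function. If $b\le a+\beta$, then $v_{a,b}(0)\le0$. For $b>a+\beta$, set
\[
g(a,b)=\frac{Z(b)-Z(a)}{b-a-\beta}.
\]
Starting from $x\le b$, all payments equal $b-a$ because $X$ has no upward jumps. By~\eqref{E:passage} and the strong Markov property, the $k$-th one has expected discount factor $\frac{Z(x)}{Z(b)}\big(\frac{Z(a)}{Z(b)}\big)^{k-1}$. Summing over $k$ recovers the formula of \cite{R23}:
\begin{equation}\label{E:performance}
v_{a,b}(x)=
\begin{cases}
Z(x)/g(a,b)&\text{for }x\le b,\\
x-a-\beta+Z(a)/g(a,b)&\text{for }x>b.
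\end{cases}
\end{equation}

To minimize $g$ we need the shape of $Z'$. Call a nonnegative sequence log-convex if $f_k^2\le f_{k-1}f_{k+1}$ at every index $k$ but the first. By the Cauchy--Schwarz inequality, sums and integrals of log-convex sequences, or of log-convex functions, are log-convex. We count the zero function as log-convex, so that $\nu=0$ is allowed below.

\begin{lemma}[de Bruijn--Erd\H{o}s \cite{dBE}]\label{L:sequence}
Let $(f_k)_{k\ge1}$ be log-convex, let $u_0>0$, and let $u_n=\sum_{j=0}^{n-1}f_{n-j}u_j$ for $n\ge1$. Then $(u_n)_{n\ge0}$ is log-convex.
\end{lemma}

\begin{proof}
Replacing $f_k$ by $f_k+\varepsilon$ and letting $\varepsilon\to0$, we may assume that $f_k>0$. Clearly $u_0u_2\ge u_1^2$. Let $n\ge2$ and suppose that $u_1/u_0\le\dots\le u_n/u_{n-1}=:r$. Put $d_0=u_0$ and $d_j=u_j-ru_{j-1}$ for $j\ge1$. Then $d_1,\dots,d_{n-1}\le0=d_n$, and $d_l=\sum_{j=0}^{l-1}f_{l-j}d_j$ for $l\ge2$. With $\rho=f_{n+1}/f_n$, it follows that
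\[
d_{n+1}=d_{n+1}-\rho d_n=\sum_{j=0}^{n-1}(f_{n+1-j}-\rho f_{n-j})\,d_j\ge0,
\]
because the term $j=0$ vanishes and every other term is a product of two nonpositive numbers. Thus $u_{n+1}/u_n\ge r$.
\end{proof}

The next statement is from \cite{R19}, where it is deduced from \cite[Theorem~1.2]{LR}. Here is a direct proof.

\begin{lemma}\label{L:shape}
If $z\mapsto\nu(z,\infty)$ is log-convex on $(0,\infty)$, then so is $Z'$.
\end{lemma}

\begin{proof}
Let $m(\dd y)=\frac p\varphi\me^{-\varphi y}W(\dd y)$ on $[0,\infty)$, including the atom of $W(\dd y)$ at $0$, if any. By~\eqref{E:derivative}, $Z'(x)=\varphi\me^{\varphi x}m[x,\infty)$ for $x>0$, so it is enough to show that the tail of $m$ is log-convex. For $s\ge0$, the Laplace transform $\hat m$ satisfies
\begin{equation}\label{E:transform}
\frac1{\hat m(s)}=\frac\varphi p\cdot\frac{\psi(\varphi+s)-q}{\varphi+s}=1+\delta s+\int_0^\infty(1-\me^{-sz})K(z)\dd z,
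\end{equation}
where
\[
\delta=\frac{\varphi\sigma^2}{2p},\qquad K(z)=\frac\varphi p\,\me^{-\varphi z}\big(q+\nu(z,\infty)\big).
\]
For the second equality, subtract the value $1$ taken at $s=0$, and use $(1-\me^{-\theta y})/\theta=\int_0^y\me^{-\theta z}\dd z$ and Tonelli's theorem. In particular, $m$ is a probability measure. Note that $K$ is log-convex.

For $h>0$, the sequence
\[
f_k=\int_0^hK(kh+z)\dd z+\frac\delta h\ind_{\{k=1\}},\qquad k\ge1,
\]
is summable. It is log-convex, since increasing the first term preserves log-convexity. Let $c=1+\sum_kf_k$, and let $(u_n)$ be the sequence of Lemma~\ref{L:sequence} built from $u_0=1/c$ and $(f_k/c)$. Summing the recursion shows that $m_h=\sum_nu_n\delta_{nh}$ is a probability measure with
\[
\frac1{\hat m_h(s)}=c-\sum_{k\ge1}f_k\me^{-skh}
=1+\delta\,\frac{1-\me^{-sh}}h+\int_0^\infty\big(1-\me^{-sh\lfloor z/h\rfloor}\big)K(z)\dd z .
\]
As $h\to0$, this tends to~\eqref{E:transform} by dominated convergence. Hence $m_h\to m$ weakly, by the continuity theorem for Laplace transforms.

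The sequence $n\mapsto m_h[nh,\infty)=\sum_{j\ge0}u_{n+j}$ is a sum of log-convex sequences. Therefore
\[
m_h[x,\infty)^2\le m_h[x-y,\infty)\,m_h[x+y,\infty)
\]
whenever $0<y<x$ are multiples of $h$. The tail of $m$ is continuous on $(0,\infty)$, so taking $h=2^{-i}\to0$ gives the same inequality for $m$ and all dyadic $0<y<x$. By continuity again, this tail is log-convex.
\end{proof}

We can now locate the best pair.

\begin{lemma}\label{L:pair}
Assume that the tail of $\nu$ is log-convex and that $\Phi(q)>0$. There is $\lambda>0$ such that
\begin{equation}\label{E:area}
\int_0^\infty\Big(1-\frac{Z'(x)}\lambda\Big)^+\dd x=\beta,
\end{equation}
and $\{x>0:Z'(x)<\lambda\}$ is a bounded interval $(a^*,b^*)$. The pair $(a^*,b^*)$ is the unique minimizer of $g$, we have $g(a^*,b^*)=Z'(b^*)=\lambda$, and $Z'$ is increasing on $[b^*,\infty)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:shape}, $Z'$ is convex, so~\eqref{E:growth} forces $Z'(x)\to\infty$ as $x\to\infty$. The integral in~\eqref{E:area} is therefore finite and continuous in $\lambda$, with limits $0$ and $\infty$ as $\lambda\to0$ and $\lambda\to\infty$. This gives $\lambda$. By convexity, the nonempty bounded set $\{Z'<\lambda\}$ is an interval $(a^*,b^*)$, the function $Z'$ exceeds $\lambda$ on $(0,\infty)\setminus[a^*,b^*]$, and it increases from $Z'(b^*)=\lambda$ on $[b^*,\infty)$. Hence, for $0\le a<b$,
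\[
b-a-\frac{Z(b)-Z(a)}\lambda=\int_a^b\Big(1-\frac{Z'(x)}\lambda\Big)\dd x\le\beta,
\]
with equality if and only if $(a,b)=(a^*,b^*)$. This says that $b^*>a^*+\beta$ and that $g\ge\lambda$, with equality exactly at $(a^*,b^*)$.
\end{proof}

\section{Optimality}

\begin{theorem}\label{T:main}
Assume that the tail of the L\'evy measure is log-convex, and that $q>0$ or $X$ drifts to $-\infty$. Then the $(a^*,b^*)$-strategy is optimal, no other $(a,b)$-strategy is optimal, and
\begin{equation}\label{E:value}
v_*(x)=
\begin{cases}
\dfrac{Z(x)}{Z'(b^*)}&\text{for }x\le b^*,\\[3mm]
x-b^*+\dfrac{Z(b^*)}{Z'(b^*)}&\text{for }x>b^*.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $w=v_{a^*,b^*}$. Since $g(a^*,b^*)=Z'(b^*)=\lambda$, formula~\eqref{E:performance} shows that $w$ is the right-hand side of~\eqref{E:value}. Thus $w'=Z'/\lambda$ on $(0,b^*)$ and $w'=1$ on $[b^*,\infty)$. For $y\ge x\ge0$, equation~\eqref{E:area} gives
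\[
y-x-\big(w(y)-w(x)\big)=\int_x^y\big(1-w'(z)\big)\dd z\le\beta,
\]
which is~\eqref{E:payment}.

Next, $Z$ is an increasing bijection from $\reals$ onto $(0,\infty)$. The positive function $G=w\circ Z^{-1}$ is equal to $z/\lambda$ for $z\le Z(b^*)$, and $G'(Z(x))=1/Z'(x)$ for $x>b^*$. As $Z'$ increases from $\lambda$ on $[b^*,\infty)$, the function $G$ is concave. Lemma~\ref{L:verification} now gives $v_*=w$.

Finally, for any other pair with $b>a+\beta$, we have $v_{a,b}(0)=1/g(a,b)<1/\lambda=v_*(0)$.
\end{proof}

\begin{remark}
The second line of~\eqref{E:value} is printed in \cite[Theorem~4.1]{R23} with $Z(a^*)$ in the numerator. This is a misprint: the formula that follows from Lemma~3.1 of that paper is~\eqref{E:value}, as in \cite[Corollary~4.1]{M25}.
\end{remark}

\begin{remark}\label{R:zero}
The formulation in \cite{R23} allows any $q\ge0$, but the case $\Phi(q)=0$ has to be excluded, because there is then no optimal pair. Indeed, suppose that the tail of $\nu$ is log-convex and $\Phi(q)=0$. The increasing function $W$ has a finite Laplace transform at every $\theta>0$, so $W$, $Z$ and $Z'\le\varphi Z$ are $O(\me^{\theta x})$ for every $\theta>0$. A log-convex function with this property is nonincreasing, so $Z'$ decreases to a limit $\ell\ge0$. For every pair with $b>a+\beta$,
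\[
g(a,b)>\frac{Z(b)-Z(a)}{b-a}\ge\ell=\lim_{y\to\infty}g(0,y).
\]
Hence $v_{0,y}(0)>v_{a,b}(0)$ for large $y$, and no $(a,b)$-strategy is optimal. Theorem~\ref{T:main} therefore covers every case of \cite[Theorem~4.1]{R23} in which the pair $(a^*,b^*)$ exists.
\end{remark}

\begin{thebibliography}{99}

\bibitem{dBE} N.~G. de Bruijn and P.~Erd\H{o}s, \emph{On a recursion formula and on some Tauberian theorems}, J. Res. Nat. Bur. Standards \textbf{50} (1953), 161--164.

\bibitem{C} S.~Christensen, \emph{On the solution of general impulse control problems using superharmonic functions}, Stochastic Process. Appl. \textbf{124} (2014), 709--729.

\bibitem{DK} S.~Dayanik and I.~Karatzas, \emph{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl. \textbf{107} (2003), 173--212.

\bibitem{E} M.~Egami, \emph{A direct solution method for stochastic impulse control problems of one-dimensional diffusions}, SIAM J. Control Optim. \textbf{47} (2008), 1191--1218.

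\bibitem{H} B.~G. Hansen, \emph{On log-concave and log-convex infinitely divisible sequences and densities}, Ann. Probab. \textbf{16} (1988), 1832--1839.

\bibitem{HST} J.~M. Harrison, T.~M. Sellke and A.~J. Taylor, \emph{Impulse control of Brownian motion}, Math. Oper. Res. \textbf{8} (1983), 454--466.

\bibitem{JS} M.~Jeanblanc-Picqu\'e and A.~N. Shiryaev, \emph{Optimization of the flow of dividends}, Uspekhi Mat. Nauk \textbf{50} (1995), no.~2, 25--46.

\bibitem{K} A.~E. Kyprianou, \emph{Fluctuations of L\'evy processes with applications}, 2nd ed., Springer, Heidelberg, 2014.

\bibitem{L08} R.~L. Loeffen, \emph{On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes}, Ann. Appl. Probab. \textbf{18} (2008), 1669--1680.

\bibitem{L09} R.~L. Loeffen, \emph{An optimal dividends problem with transaction costs for spectrally negative L\'evy processes}, Insurance Math. Econom. \textbf{45} (2009), 41--48.

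\bibitem{LR} R.~L. Loeffen and J.-F. Renaud, \emph{De Finetti's optimal dividends problem with an affine penalty function at ruin}, Insurance Math. Econom. \textbf{46} (2010), 98--108.

\bibitem{LRZ} R.~L. Loeffen, J.-F. Renaud and X.~Zhou, \emph{Occupation times of intervals until first passage times for spectrally negative L\'evy processes}, Stochastic Process. Appl. \textbf{124} (2014), 1408--1435; arXiv:1207.1592.

\bibitem{M25} D.~Mata, \emph{Impulse control in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy}, arXiv:2508.21133 (2025).

\bibitem{R19} J.-F. Renaud, \emph{De Finetti's control problem with Parisian ruin for spectrally negative L\'evy processes}, Risks \textbf{7} (2019), article 73.

\bibitem{R23} J.-F. Renaud, \emph{A note on the optimal dividends problem with transaction costs in a spectrally negative L\'evy model with Parisian ruin}, arXiv:2309.17152 (2023).

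\end{thebibliography}

\end{document}
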